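# The Price of an Unknown Norm in Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-dimensional linear bandits, not knowing the norm $S_*$ of the unknown parameter affects only lower-order terms of the regret. We determine what it costs with kernels. For changing arm sets, one explicit inequality decides, up to logarithmic factors, whether a proposed regret bound can hold at all norms simultaneously. This holds for every kernel and noise level, with no bound on the rewards. When the Kolmogorov widths of the kernel decay as $n^{-1/p}$, keeping the optimal rate $T^{(1+p)/(2+p)}$ forces the factor in the leading term to grow from $S_*^{p/(2+p)}$ to $S_*^{p/(1+p)}$. For a fixed arm set, we prove the same price for every Hölder continuous kernel with such widths on a compact subset of $\mathbb R^d$. We also construct a kernel with the same widths and slightly larger metric entropy for which this price vanishes.

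## 1 INTRODUCTION

Kernel bandits are linear bandits in a Hilbert space, and they are the standard model for Bayesian optimization (Srinivas et al., 2010). At time $t$ the learner pulls an arm $x_t$ from a set $\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. It aims to minimize

$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$

Optimal algorithms are tuned with $S_*=\|\theta^*\|$, the RKHS norm of the very function being learned. Gales, Sethuraman and Jun (2022) showed that in $\mathbb R^d$ this knowledge can be dropped without changing the leading term, even when the range of the rewards is unknown. Their algorithm NAOFUL lets the regularizer decay. They left kernels open, because a decaying regularizer inflates the effective dimension. Is that a defect of the method, or does the norm have a real price?

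We show that it has a price, and we compute it (Table 1).

- **Changing arm sets.** We characterize, up to logarithmic factors, all functions $U$ for which some algorithm has regret at most $U(S_*)$ for every $\theta^*$ (Theorems 1 and 2). One algorithm, given $U$ as input, attains each of them.
- **A fixed arm set.** Here the learner may be able to explore cheaply through nearly optimal arms. We show that this cannot improve the leading term for any kernel with polynomial widths and polynomial covering numbers (Theorem 5 and Corollary 6). It can do so once the metric entropy reaches order $\log^2(1/\epsilon)$ (Proposition 10).

| Setting | Norm known | Norm unknown | Lower bound with a fixed arm set |
|---|---|---|---|
| Unit noise, leading term | $S_*^{\frac p{2+p}}T^{\frac{1+p}{2+p}}$ | $S_*^{\frac p{1+p}}T^{\frac{1+p}{2+p}}$ | all Hölder kernels |
| No noise, bounds linear in $S_*$ | $S_*T^{\max\{0,1-1/p\}}$ | $(1+S_*)T^{\frac p{1+p}}$ | Matérn kernels |

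*Table 1: Optimal regret, up to logarithmic factors, for widths of order $n^{-1/p}$. Matérn kernels have $p=d/\nu$. With changing arm sets, the lower bounds in the third column hold for every kernel with these widths.*

Sections 4 and 5 treat the two settings, and Section 6 gives two examples.

## 2 RELATED WORK

With a known norm, Valko et al. (2013) kernelized the layered elimination scheme of Auer (2002), and Scarlett et al. (2017) proved lower bounds for Matérn and squared exponential kernels. Ma and Scarlett (2026) recently obtained a known-norm lower bound for general kernels. Our Lemma 7 is a variant of their construction. The noise-free Matérn rate was conjectured by Vakili (2022) and is attained up to logarithms by GP-UCB (Iwazaki, 2025).

For an unknown norm, Gales et al. (2022) and Suder and Laber (2025) treat finite dimensions. Berkenkamp et al. (2019) and Ziomek et al. (2024) treat kernels by introducing larger guesses over time. Their benchmark is the usual GP-UCB bound, which is polynomially above the minimax rate for Matérn kernels.

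Costs of adaptation are known for favored arms (Lattimore, 2015), dimension (Zhu and Nowak, 2022) and smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019; Liu and Singh, 2023). Our Lemma 4 uses the testing argument common to these works. The closest result is that of Krishnamurthy et al. (2020): an unknown Lipschitz constant $L$ turns $L^{1/3}T^{2/3}$ into $L^{1/2}T^{2/3}$. These are our exponents at $p=1$.

With bounded rewards and fixed or i.i.d. arm sets, corralling turns a bound $cT^\beta$ into $c^{1/\beta}T^\beta$ (Pacchiano et al., 2020). This also yields the exponent $p/(1+p)$ as an upper bound in that setting.

The earlier lower bounds on adaptation use explicit functions with disjoint supports, which a general kernel does not provide. To our knowledge, the characterization for all kernels, the noise-free trade-off, and the lower bound for general fixed arm sets are new.

## 3 BACKGROUNDS

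Let $\mathcal X$ be a compact subset of the unit ball of a real Hilbert space, with diameter $\rho>0$. For a kernel, $\mathcal X$ is the image of the domain under the feature map. The horizon $T\ge2$ and the noise level $R\ge0$ are known. The noise variables are independent and $R^2$-sub-Gaussian. In lower bounds they are $\mathcal N(0,R^2)$.

**Assumptions on the arm sets.** The nonempty compact sets $\mathcal X_t\subseteq\mathcal X$ are chosen before the game and revealed one at a time. The fixed arm set setting is $\mathcal X_t=\mathcal X$.

In upper bounds we assume $|\mathcal X_t|\le K$. An infinite set can be replaced by a $1/T$-net at a total cost of at most $S_*$. We say that $\mathcal X$ has *polynomial covering numbers* if, for some $\kappa$ and all small $\zeta$, it contains a $\zeta$-net of size at most $\zeta^{-\kappa}$. Then we may take $\log K=O(\log T)$. Every Hölder continuous kernel on a compact subset of $\mathbb R^d$ has this property.

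**Notations.** We write $\theta(x)=\langle x,\theta\rangle$ and $\mathrm{gap}_\theta(x)=\max_{x'}\theta(x')-\theta(x)$, where the maximum is over the arm set under discussion. For a given algorithm, $\mathrm{Reg}_T(S)$ is the supremum of the expected regret over $\|\theta^*\|\le S$ and the admissible arm sets. The symbol $\tilde O$ hides powers of $\log(KT)$.

**Widths.** Let $D_{\mathcal Y}(\epsilon)$ be the least dimension of a linear subspace that is within distance $\epsilon$ of every point of $\mathcal Y$, and put $D=D_{\mathcal X}$. This is the inverse of the sequence of Kolmogorov widths. Note that $D(\epsilon)=0$ for $\epsilon\ge1$.

We say that $\mathcal X$ has *exponent* $p>0$ if $D(\epsilon)=\Theta(\epsilon^{-p})$ as $\epsilon\to0$. In statements that involve $p$, constants may depend on $\mathcal X$.

## 4 THE CHANGING ARM SET

A *target* is a nondecreasing function $U:(0,\infty)\to(0,\infty]$ with $U(S)\ge S+R\sqrt T$. Infinite values are allowed, so a known norm bound is a special case. Define

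$$n(\Delta,S)=\min\Big\{T,\ D\Big(\frac\Delta S\Big)\Big(1+\frac{R^2}{\Delta^2}\Big)\Big\},$$

$$U^\sharp(s)=\sup\big\{\min\{s,\Delta\}\,n(\Delta,S)\ :\ \Delta,S>0,\ U(S)\le T\Delta\big\}.$$

Call $U$ *feasible* if $U^\sharp\le U$. The meaning is as follows. A promise of regret $T\Delta$ at norm $S$ obliges the learner to spend about $n(\Delta,S)$ pulls looking for peaks of height $\Delta$. A parameter of norm $s$ can charge about $\min\{s,\Delta\}$ for each of these pulls.

Our algorithm NASUP (Norm-Agnostic SupKernelUCB) gives each level of the scheme of Auer (2002) its own regularizer. The levels $(\epsilon_j,\Delta_j)$, $j=1,\dots,J$, are read off the target in two groups, listed in this order. We set $\sup\emptyset=0$.

1. For $i=1,2,\dots$, take $\epsilon=2^{-i}$ and $\Delta=\sup\{\epsilon S:U(S)\le T\epsilon S\}$, for as long as $\Delta>R$.
2. If $R>0$, then for $i=0,1,\dots$, take $\Delta=2^{-i}R$ and $\epsilon=2\Delta/\sup\{S:U(S)\le T\Delta\}$, for as long as this set is nonempty.

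The $\Delta_j$ are nonincreasing, and the first few may be infinite. Since $U(S)\ge S+R\sqrt T$, we have $\epsilon_j\ge1/T$ and $J\le3\log_2T$. Put $\epsilon_0=1$, $\Delta_0=\infty$ and $\Delta_{J+1}=0$.

> **Algorithm 1: NASUP**
>
> Set $B=2+\sqrt{2\log(6KT^3)}$. Set $\sigma_j=1$ in the first group and $\sigma_j=\Delta_j/R$ in the second. Set $\lambda_j=4\epsilon_j^2/\sigma_j^2$ and $\Psi_j=\emptyset$.
>
> In round $t$, start with $A=\mathcal X_t$. For $j=1,\dots,J$:
> 1. Let $V_j=\lambda_jI+\sum_{s\in\Psi_j}x_sx_s^\top$ and $\hat\theta_j=V_j^{-1}\sum_{s\in\Psi_j}y_sx_s$.
> 2. If some $x\in A$ has $\|x\|_{V_j^{-1}}>\sigma_j$, pull the first such arm, add $t$ to $\Psi_j$, and end the round.
> 3. Otherwise keep in $A$ only the arms with $\hat\theta_j(x)\ge\max_A\hat\theta_j-8B\Delta_{j+1}$.
>
> If no level pulled an arm, pull any arm in $A$.

**Theorem 1.** *For every target $U$ and every $S>0$, NASUP satisfies*

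$$\mathrm{Reg}_T(S)=O\Big(\sqrt{\log(KT)}\,\big(U(S)+U^\sharp(S)\log^2T\big)\Big),$$

*with an absolute constant.*

**Theorem 2.** *For every algorithm, the target*

$$\bar U(S)=\frac{1024}\rho\big(\mathrm{Reg}_T(S)+S+R\sqrt T\big)$$

*is feasible. This holds even if the arm sets have at most $T$ elements.*

Thus a target is attainable, up to logarithmic factors, exactly when it is feasible up to such factors.

If $D(1/T)\le d$, then $R\sqrt{dT}+dS$ is feasible. Indeed, $U(S)\le T\Delta$ forces $\Delta/S\ge1/T$, so $U^\sharp(s)\le ds+R\sqrt{dT}$. This explains why the norm is free in finite dimensions. Polynomial widths behave differently.

**Corollary 3.** *Suppose $\mathcal X$ has exponent $p$ and $T$ is large enough.*

*(i) Let $R=1$ and $T^{\frac{1+p}{2+p}}\le u\le T$. There is a target for which NASUP has, for all $S$,*

$$\mathrm{Reg}_T(S)=\tilde O\Big(u+T\,(S^p/u)^{\frac1{1+p}}+S\,T^{\frac p{1+p}}\Big).$$

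*Every algorithm with $\mathrm{Reg}_T(1)\le u$ has $\mathrm{Reg}_T(S)+u=\Omega\big(T(S^p/u)^{\frac1{1+p}}\big)$ for $1\le S\le T/u$, which is where the second term dominates the third. Every algorithm has $\limsup_{S\to\infty}\mathrm{Reg}_T(S)/S=\Omega(T^{\frac p{1+p}})$.*

*(ii) Let $R=0$ and $\gamma\ge1$, with $p(\gamma-1)\le\gamma$. NASUP can achieve $\mathrm{Reg}_T(S)\le b(1+S^\gamma)$ for all $S$ with $b=\tilde O(T^{\frac p{p+\gamma}})$. Every such bound has $b=\Omega(T^{\frac p{p+\gamma}})$.*

The proof is in Appendix A.

In the second group of levels, $\lambda_j$ is the usual regularizer for the guessed norm $\sup\{S:U(S)\le T\Delta_j\}$. This guess *decreases* as the accuracy improves, whereas NAOFUL accommodates ever larger norms. Hadiji (2019) also moves from rich models to simple ones.

**Computational complexity.** NASUP maintains $O(\log T)$ kernel ridge regressions on disjoint data. It never computes $D$ and does not need to know $\mathcal X$. Theorem 1 therefore holds with $\mathcal X$ replaced by $\bigcup_t\mathcal X_t$.

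### 4.1 Proof of Theorem 1

Both $U$ and $U^\sharp$ are nondecreasing, so we may take $S=S_*>0$ with $U(S)<\infty$. Put $\Delta_*=U(S)/T$.

**Confidence bounds.** Draw an independent copy of $\eta_t$ for each level, and use the copy of the level that pulls. That level is determined by the past, so the law of the process is unchanged.

By induction on $t$, the set $\Psi_j$ and its arms are functions of the copies of levels below $j$. Condition on those copies and write

$$\hat\theta_j(x)-\theta^*(x)=\sum_{s\in\Psi_j}\langle x,V_j^{-1}x_s\rangle\eta_s-\lambda_j\langle x,V_j^{-1}\theta^*\rangle .$$

The sum is $R^2\|x\|^2_{V_j^{-1}}$-sub-Gaussian. The last term is at most $\sqrt{\lambda_j}S\|x\|_{V_j^{-1}}$ in absolute value. Take a union bound over rounds, arms and levels. With probability at least $1-1/T$, every execution of step 3 satisfies

$$|\hat\theta_j(x)-\theta^*(x)|\le(B-2)\min\{R,\Delta_j\}+2S\epsilon_j\qquad\text{for all }x\in A.\tag{1}$$

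The failure event contributes at most $2S\le2U(S)$ to the expected regret. Assume (1) from now on.

**A property of the levels.** We claim that if $0\le j\le J$ and $\Delta_j\ge\Delta_*$, then

$$\max\big\{S\epsilon_j,\ \min\{R,\Delta_j\}\big\}\le4\max\{\Delta_{j+1},\Delta_*\}.\tag{2}$$

Suppose first that $j=0$ or that $j$ is in the first group. Let $\Delta'$ be the value that the first rule assigns to $\epsilon_j/2$. If $S\epsilon_j/2\ge\Delta_*$, then $\Delta'\ge S\epsilon_j/2$ by definition. Hence $S\epsilon_j\le2\max\{\Delta',\Delta_*\}$ in all cases. Moreover, either $\Delta_{j+1}=\max\{\Delta',R\}$, or $j=J$ and $\Delta'\le R<\Delta_*$. Both cases give (2).

If $j$ is in the second group, then $U(S)\le T\Delta_j$ gives $S\epsilon_j\le2\Delta_j$. Also, $\Delta_j/2$ either equals $\Delta_{j+1}$ or is less than $\Delta_*$. This proves (2).

**The cost of a pull.** Let $j_*$ be the last index with $\Delta_{j_*}\ge\Delta_*$. By (1) and (2), the estimation error at a level $1\le j\le j_*$ is at most $4B\max\{\Delta_{j+1},\Delta_*\}$. The best arm therefore survives every level $j<j_*$.

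It follows that each survivor of a level $j\le j_*$ has gap at most $16B\max\{\Delta_{j+1},\Delta_*\}$. For $j=0$ this holds for all arms, by (2). So a pull at a level $j\le j_*$ costs at most $\min\{2S,16B\Delta_j\}$, and every other pull costs at most $16B\Delta_*$. Thus

$$\mathrm{Reg}_T\le16B\Big(U(S)+\sum_{j=1}^J\min\{S,\Delta_j\}\,|\Psi_j|\Big).\tag{3}$$

**The number of pulls.** Fix $j$ and let $N=|\Psi_j|$. Each pull at level $j$ increases $\log\det(V_j/\lambda_j)$ by at least $\log(1+\sigma_j^2)\ge\sigma_j^2\log2$.

Take a subspace that realizes $D(\epsilon_j)$, and extend an orthonormal basis of it so as to span the pulled arms. Hadamard's inequality in this basis gives

$$N\sigma_j^2\log2\le D(\epsilon_j)\log\Big(1+\frac N{\lambda_j}\Big)+\frac{N\epsilon_j^2}{\lambda_j}\le3D(\epsilon_j)\log T+\frac{N\sigma_j^2}4 .$$

Hence $|\Psi_j|\le7\log T\cdot\min\{T,D(\epsilon_j)/\sigma_j^2\}$. In view of (3), it remains to check that

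$$\min\{S,\Delta_j\}\min\{T,D(\epsilon_j)/\sigma_j^2\}\le U^\sharp(S).$$

In the first group, use pairs $(\epsilon_jS',S')$ with $U(S')\le T\epsilon_jS'$ and $\epsilon_jS'\to\Delta_j$. In the second group, use a pair $(\Delta_j,S')$ with $U(S')\le T\Delta_j$ and $\Delta_j/S'\le\epsilon_j$. Such pairs exist by the construction of the levels. ∎

### 4.2 Proof of Theorem 2

**Lemma 4.** *Use the same arm set in every round, and let $a,H>0$. On this set, let $h_1,\dots,h_m$ be nonnegative, with disjoint supports and maximum $H$. Suppose that $\mathrm{gap}_{\theta_0}\le H/2$ on all arms and $\mathrm{gap}_{\theta_0}\ge a$ on the supports. If the expected regret at $\theta_0$ is at most $\frac a8\min\{T,m(1+R^2/H^2)\}$, then the expected regret at some $\theta_0+h_i$ is at least $TH/8$.*

*Proof.* Let $N_i$ count the pulls in the support of $h_i$. Some $i$ has $\mathbb E_{\theta_0}N_i\le\frac18\min\{T,1+R^2/H^2\}$.

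The laws of the history under $\theta_0$ and $\theta_0+h_i$ are within $1/4$ in total variation. If $R\le H$, this is because they agree until the support is pulled, which has probability at most $1/4$. If $R>H$, their KL divergence is at most $H^2\mathbb E_{\theta_0}N_i/(2R^2)\le1/8$, and Pinsker's inequality applies.

Since $\mathbb P_{\theta_0}(N_i\ge T/2)\le1/4$, we have $N_i<T/2$ with probability at least $1/2$ under $\theta_0+h_i$. Under that parameter, every arm outside the support has gap at least $H/2$. ∎

Fix $s,S,\Delta>0$ with $\bar U(S)\le T\Delta$. We must show that $\bar U(s)\ge\min\{s,\Delta\}n(\Delta,S)$. Let $\epsilon=\Delta/S$ and $m=\min\{T,D(\epsilon)\}$. If $m\le3$, the right side is at most $3(s+R\sqrt T)$ and we are done. So assume $m\ge4$, which implies $\Delta<S$.

**Well-separated arms.** Over all $l\le m$ and $z_1,\dots,z_l\in\mathcal X$, maximize $\epsilon^{-l}$ times the volume of the parallelepiped spanned by the $z_i$. The empty volume is $1$. A maximizer has $l=m$, since otherwise we could add a point at distance more than $\epsilon$ from the span.

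Deleting a point cannot increase the objective, so each $z_i$ is at distance at least $\epsilon$ from the span of the others. Hence there are vectors $\phi_i$ with $\phi_i(z_{i'})=\mathbf 1\{i=i'\}$ and $\|\phi_i\|\le1/\epsilon$.

**A safe arm.** Take $z_0,z_0'\in\mathcal X$ at distance $\rho$, and let $v=(z_0-z_0')/\rho$. On $\mathcal X$, the values of $v$ lie between $v(z_0')$ and $v(z_0)$. After swapping $z_0$ and $z_0'$ if necessary, at least half of the $z_i$ satisfy $v(z_0)-v(z_i)\in[\rho/2,\rho]$.

Among these indices, let $k$ maximize $|\phi_k(z_0)|$, and let $I$ consist of the others. Then $|I|\ge m/4$. For $i\in I$ put

$$\phi_i'=\phi_i-\frac{\phi_i(z_0)}{\phi_k(z_0)}\phi_k,\qquad\text{with }0/0=0 .$$

On the arm set $\{z_0\}\cup\{z_i:i\in I\}$, the function $\phi_i'$ is the indicator of $z_i$. Also $\|\phi_i'\|\le2/\epsilon$.

**Testing.** Apply Lemma 4 to this arm set with

$$r=\min\{s,\Delta\}/16,\qquad\theta_0=rv,\qquad H=\Delta/4,\qquad h_i=H\phi_i',\qquad a=r\rho/2.$$

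We have $\|\theta_0\|\le s$ and $\|\theta_0+h_i\|\le S$. Since $\mathrm{Reg}_T(S)\le T\Delta/512<TH/8$, the conclusion of the lemma fails. Therefore

$$\mathrm{Reg}_T(s)>\frac a8\min\Big\{T,\frac m4\Big(1+\frac{R^2}{H^2}\Big)\Big\}\ge\frac\rho{1024}\min\{s,\Delta\}\,n(\Delta,S).\qquad∎$$

## 5 THE FIXED ARM SET

The proof of Theorem 2 removed every arm that might help the learner. When all of $\mathcal X$ is available, nearly optimal arms cost almost nothing and may reveal peaks elsewhere. The next theorem shows that polynomial covering numbers prevent this at almost all scales.

**Theorem 5.** *Let $R=1$ and $\mathcal X_t=\mathcal X$. Suppose that $\mathcal X$ has polynomial covering numbers and $D(\epsilon)=\Omega(\epsilon^{-p})$. There is a constant $C$ such that the following holds for all integers $J\ge C$ and all $4\le S\le2^J$. For all but at most $C\log^CS$ of the budgets $u\in\{2^J,2^{J+1},\dots,2^{2J}\}$, every horizon $T\le u^{\frac{2+p}{1+p}}$ and every algorithm satisfy*

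$$\mathrm{Reg}_T(1)\le u\quad\Longrightarrow\quad\mathrm{Reg}_T(S)\ge\frac{T\,(S^p/u)^{\frac1{1+p}}}{C\log^CS}.$$

As a consequence, the price cannot be moved into a lower-order term, whatever power of $S$ that term may carry.

**Corollary 6.** *Let $R=1$ and $\mathcal X_t=\mathcal X$, where $\mathcal X$ has polynomial covering numbers and exponent $p$. A guarantee of the form*

$$\mathrm{Reg}_T(S)=\tilde O\big(S^aT^{\frac{1+p}{2+p}}+S^AT^b\big)\qquad\text{for all }S\ge1,\ T\ge2,$$

*with some $A<\infty$ and $b<\frac{1+p}{2+p}$, is attainable if and only if $a\ge\frac p{1+p}$.*

The proof is in Appendix B.

### 5.1 Proof of Theorem 5

We first obtain a substitute for bump functions from a regularized D-optimal design, following Ma and Scarlett (2026).

**Lemma 7.** *Let $\mathcal Y$ be a finite set of vectors with $m=D_{\mathcal Y}(\epsilon)\ge1$. There is a finitely supported random pair $(z,h)$ with $z\in\mathcal Y$, $h(z)=1$ and $\|h\|\le\sqrt2/\epsilon$, such that $|h(y)|\le1$ and $\mathbb E\,h(y)^2\le2/m$ for all $y\in\mathcal Y$.*

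*Proof.* Work in the span of $\mathcal Y$. For weights $w\ge0$, put $V=\epsilon^2I+\sum_yw_yyy^\top$ and $|w|=\sum_yw_y$. Choose $w$ to maximize $\log\det V-|w|/2$. The optimality conditions give $\|y\|^2_{V^{-1}}\le1/2$, with equality when $w_y>0$.

Let $E$ be spanned by the eigenvectors of $V$ with eigenvalue above $2\epsilon^2$. Then $\mathrm{dist}(y,E)^2\le2\epsilon^2\|y\|_{V^{-1}}^2\le\epsilon^2$, so $\dim E\ge m$. Hence

$$|w|/2=\mathrm{tr}(I-\epsilon^2V^{-1})\ge m/2.$$

Draw $z$ from $w/|w|$ and set $h=2V^{-1}z$. The pointwise claims follow from Cauchy–Schwarz and $V\succeq\epsilon^2I$. Finally, $\mathbb E\,h(y)^2\le4\|y\|_{V^{-1}}^2/|w|\le2/m$. ∎

The next lemma is the main step. It produces a reward function under which every informative arm is proportionally expensive.

**Lemma 8.** *Let $\tau\in(0,1/4]$, $q>1$, and let $k\ge1$ be an integer. Put*

$$L=1+\log_2(1/\tau),\qquad M=4L^k,\qquad\Lambda=(8M)^{2^k}.$$

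*Let $\mathcal Y$ have fewer than $q^k$ points. Let $\infty=\epsilon_0>\epsilon_1>\dots>\epsilon_n>0$ satisfy $D_{\mathcal Y}(\epsilon_1)\ge4k\Lambda q$. For all but at most $M/2$ indices $i\ge1$, there are a vector $g$ and a random vector $h$ such that*

- *(a) $\|g\|\le1/\epsilon_{i-1}$, and $|g|\le1/16$ on $\mathcal Y$;*
- *(b) $\|h\|\le\sqrt2/\epsilon_i$ and $\max_{\mathcal Y}h=1$;*
- *(c) $\mathbb E\,h(x)^2\le\dfrac4{D_{\mathcal Y}(\epsilon_i)}\min\{1,\Lambda^2(\mathrm{gap}_g(x)+\tau)\}$ for all $x\in\mathcal Y$.*

*Proof.* Start with $g=0$ and process $i=1,\dots,n$ in order. At each index we either find $h$ or update $g$. A potential function will bound the number of updates.

**Step 1: a dichotomy.** Put

$$m=D_{\mathcal Y}(\epsilon_i),\qquad\varphi(x)=\sqrt{\mathrm{gap}_g(x)+\tau},\qquad\omega(x)=\min\{1,\Lambda\varphi(x)\}.$$

Apply Lemma 7 to the points $x/\omega(x)$ at scale $\epsilon_i$. Scaling points up cannot decrease $D$. We obtain a random pair $(z,h)$ with $z\in\mathcal Y$, $\|h\|\le\sqrt2/\epsilon_i$ and

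$$|h(x)|\le\omega(x),\qquad h(z)=\omega(z),\qquad\mathbb E\,h(x)^2\le2\omega(x)^2/m .$$

If $\omega(z)=1$ with probability at least $1/2$, condition on this event. Then (b) and (c) hold, and we move to the next index without changing $g$.

Otherwise, condition on $\omega(z)<1$ and put $f=h/\Lambda$ and $b=\varphi(z)$. Then

$$\sqrt\tau\le b<1/\Lambda,\qquad f(z)=b,\qquad|f|\le\min\{1/\Lambda,\varphi\},\qquad\mathbb E f(x)^2\le4\varphi(x)^2/m.\tag{4}$$

We will add a multiple of one realization of $f$ to $g$.

**Step 2: choosing the realization.** For $r=0,\dots,k$, let $\beta_r$ be the largest $\beta\le1$ such that fewer than $q^r$ points have $\varphi<\beta$. Then

$$\sqrt\tau=\beta_0\le\beta_1\le\dots\le\beta_k=1.$$

Put $Q_r=\{x:\varphi(x)<\beta_r\}$, so that $|Q_r|<q^r$.

Call $x$ *lifted* if $f(x)^2>\varphi(x)^2/\Lambda$. By (4), each point is lifted with probability at most $4\Lambda/m$. Thus

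$$\mathbb E\sum_{r=1}^kq^{-r}\,\#\{\text{lifted points of }Q_r\}<\frac{4k\Lambda}m\le\frac1q .$$

Fix a realization for which this sum is below $1/q$. For every $r<k$, the set $Q_{r+1}$ then contains fewer than $q^r$ lifted points.

**Step 3: choosing the multiple.** Let $y_r=\max\{1,\beta_r/b\}$. Then $y_0=1$ and $y_k=1/b>\Lambda$. If $8My_{r+1}\le(8My_r)^2$ held for all $r<k$, we would have $8My_k\le\Lambda$. So there is a first $r<k$ with $y_{r+1}>8My_r^2$, and it satisfies $8My_r\le(8M)^{2^r}$.

For this $r$, set $\mu=8by_r^2$. Then

$$8b\le\mu\le\Lambda b<1,\qquad8\beta_r\le\mu<\beta_{r+1}/M,\qquad\mu b\ge8\beta_r^2.\tag{5}$$

Update $g$ to $g'=g+\mu f$. Primes will denote quantities defined from $g'$.

**Step 4: the effect of the update.** For every $x$,

$$\mathrm{gap}_{g'}(x)\ge g'(z)-g'(x)=\varphi(x)^2-b^2+\mu b-\mu f(x).\tag{6}$$

The right side is at least $\varphi(x)(\varphi(x)-\mu)$, so $\varphi'\ge\varphi-\mu$ everywhere. By (5),

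$$\beta'_l\ge\beta_l-\mu\ge(1-1/M)\beta_l\qquad\text{for }l>r.\tag{7}$$

If $x$ is not lifted, then

$$\mu f(x)\le\varphi(x)^2+\frac{\mu^2}{4\Lambda}\le\varphi(x)^2+\frac{\mu b}4.$$

In that case (5) and (6) give $\mathrm{gap}_{g'}(x)\ge\mu b/2\ge4\beta_r^2$. If $x\notin Q_{r+1}$, then $\varphi'(x)\ge(M-1)\mu\ge2\beta_r$.

So only lifted points of $Q_{r+1}$ can have $\varphi'<2\beta_r$, and there are fewer than $q^r$ of them. Since $2\beta_r\le1$, we conclude that

$$\beta_r'\ge2\beta_r.\tag{8}$$

**Step 5: counting updates.** Let

$$\Phi=\sum_{l=0}^{k-1}L^l\log_2(1/\beta_l).$$

Each logarithm lies in $[0,(L-1)/2]$, so $0\le\Phi\le L^k/2$. In an update:

- the term $l=r$ drops by at least $L^r$, by (8);
- the terms $l<r$ rise by at most $\frac{L-1}2\sum_{l<r}L^l\le L^r/2$ in total;
- the terms $l>r$ rise by at most $\frac2M\sum_{l<k}L^l\le1/4$ in total, by (7) and $L\ge3$.

Each update thus lowers $\Phi$ by at least $1/4$, and there are at most $2L^k=M/2$ updates.

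An update at index $i'$ changes $g$ by at most $1/\Lambda$ on $\mathcal Y$ and by at most $\sqrt2/(\Lambda\epsilon_{i'})$ in norm. Summing over the updates with $i'<i$ and using $\Lambda\ge8M$ gives (a). ∎

We now prove Theorem 5.

**Parameters.** Choose $c_0\in(0,1]$ with $D(\epsilon)\ge c_0\epsilon^{-p}$ for small $\epsilon$, and let $\kappa$ be the covering exponent. Put

$$\tau=1/S,\qquad\zeta=2^{-(6+2p)J},\qquad q=2^{Jp/(2+2p)}.$$

Fix an integer $k>\kappa(6+2p)(2+2p)/p$. For large $J$ there is a $\zeta$-net $\mathcal Y\subseteq\mathcal X$ with fewer than $q^k$ points. Since $k$ is a constant, $M$ and $\Lambda$ in Lemma 8 are polynomials in $\log S$, and $\log_2S\le J$.

Let $c=8^{-p}c_0/160$. To each budget $u=2^j$ attach

$$\Delta=\frac c{\Lambda^2}\Big(\frac{S^p}u\Big)^{\frac1{1+p}},\qquad\epsilon=\frac{4\Delta}S,\qquad m=c_0(2\epsilon)^{-p}.$$

For large $J$, uniformly in $S$ and $j$, we have $2^{-4J}\le\epsilon\le2^{-J/(1+p)}$. Consequently

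$$D_{\mathcal Y}(\epsilon)\ge D(2\epsilon)\ge m\ge\max\{4k\Lambda q,\,640\},$$

$$\zeta/\epsilon\le\min\{\tau,1/16\},\qquad(\zeta/\epsilon)^2\le\tau/m.\tag{9}$$

**Good budgets.** Split the indices $j\in[J,2J]$ into residue classes modulo $\lceil(1+p)\log_2S\rceil$, and apply Lemma 8 to the scales $\epsilon$ of each class. In total, at most $C\log^CS$ budgets are exceptional.

Fix any other budget, with its $g$ and $h$. The preceding scale in its class is at least $S\epsilon=4\Delta$. Therefore

$$\|\Delta g\|\le1,\qquad\|\Delta(g+h)\|\le1+\sqrt2S/4\le S.$$

Between a point of $\mathcal X$ and its nearest point of $\mathcal Y$, the values of $g$ differ by at most $\zeta/\epsilon$, and those of $h$ by at most $\sqrt2\zeta/\epsilon$. By (9) and Lemma 8, all $x\in\mathcal X$ satisfy

$$|g(x)|\le\frac18,\qquad\mathbb E\,h(x)^2\le\frac{20}m\min\{1,\Lambda^2(\mathrm{gap}_g(x)+\tau)\},\tag{10}$$

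where gaps now refer to $\mathcal X$.

**Testing.** Draw $h$, and let $P_0$ and $P_1$ be the joint laws of $h$ and the history when $\theta^*=\Delta g$ and $\theta^*=\Delta(g+h)$, respectively. Under $P_0$, the history is independent of $h$ and $\mathbb E\sum_t\mathrm{gap}_g(x_t)\le u/\Delta$. The bound on $T$ gives $\tau T\le u/\Delta$. By (10) and the choice of $c$,

$$\mathrm{KL}(P_0\|P_1)=\frac{\Delta^2}2\,\mathbb E_{P_0}\sum_th(x_t)^2\le\frac{20\Lambda^2u\Delta}m=\frac{20\cdot8^p\Lambda^2}{c_0}\Big(\frac c{\Lambda^2}\Big)^{1+p}\le\frac18 .$$

Let $N$ count the rounds with $h(x_t)>1/2$. By (10), $\mathbb E_{P_0}N\le80T/m\le T/8$. The inequalities of Markov and Pinsker give $P_1(N<T/2)\ge1/2$.

Under $P_1$, the best arm has mean at least $7\Delta/8$, and an arm with $h\le1/2$ has mean at most $5\Delta/8$. Hence $\mathrm{Reg}_T(S)\ge T\Delta/16$, as claimed. ∎

## 6 EXAMPLES

### 6.1 Matérn kernels

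We use three standard facts about the Matérn kernel of smoothness $\nu$ on $[0,1]^d$.

- Its RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$ (Wendland, 2005).
- Every feature vector is within $O(n^{-\nu/d})$ of the span of those of an $n$-point grid (Wu and Schaback, 1993).
- Its Mercer eigenvalues have order $i^{-1-2\nu/d}$ (Santin and Schaback, 2016).

The mean squared distance to an $n$-dimensional subspace is at least the sum of the eigenvalues beyond the $n$th. The last two facts therefore show that the exponent is $p=d/\nu$.

**Proposition 9.** *For this kernel, Theorem 2 holds with the fixed arm set $\mathcal X$, with a kernel-dependent constant in place of $1024/\rho$. Hence Corollary 3 holds with the fixed arm set, with no exceptional budgets.*

*Proof.* We repeat Section 4.2 with different functions. Let $v$ be a nonnegative smooth bump of unit norm supported in one half of the cube. On the other half, $\mathrm{gap}_v$ equals the constant $\max v\in(0,1]$.

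A smooth bump of height $1$ and width of order $1/l$ has norm $O(l^\nu)$, by Sobolev scaling. For $\epsilon$ below a constant, the other half of the cube therefore holds $\Omega(\epsilon^{-d/\nu})=\Omega(D(\epsilon))$ disjoint bumps $\phi_i'$ of norm at most $2/\epsilon$. The testing step applies with $a=r\max v$.

For larger $\epsilon$, $D(\epsilon)$ is bounded, and the term $s+R\sqrt T$ suffices as before. ∎

In particular, let $\nu>d$ and $R=0$. Cumulative regret is bounded in $T$ when the norm is known (Iwazaki, 2025). Without the norm, every guarantee that is polynomial in $S_*$ must grow polynomially in $T$.

### 6.2 A kernel with no price in the leading term

**Proposition 10.** *For each $p>0$ there is a set $\mathcal X$ with exponent $p$ and metric entropy $O(\log^2(1/\epsilon))$ such that, with $R=1$ and $\mathcal X_t=\mathcal X$, one algorithm achieves*

$$\mathrm{Reg}_T(S)=\tilde O\big(S^{\frac p{2+p}}T^{\frac{1+p}{2+p}}+S\,T^{\max\{0,1-1/p\}}\big)\qquad\text{for all }S.$$

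So the covering assumption in Corollary 6 cannot be dropped. With a fixed arm set, the widths alone do not determine the price.

*Proof.* Take orthonormal vectors $e_{j,i}$, put $m_j=\lceil2^{pj}\rceil$, and let

$$\mathcal X=\Big\{\sum_{j\ge1}2^{-j}e_{j,i_j}\ :\ 1\le i_j\le m_j\Big\}.$$

Keeping the first $\lceil\log_2(1/\epsilon)\rceil$ blocks gives the entropy bound and $D(\epsilon)=O(\epsilon^{-p})$.

For the lower bound on $D$, take the largest $j$ with $2^{-j}\ge2\epsilon$. The orthogonal vectors $2^{-j}(e_{j,2i-1}-e_{j,2i})$ are differences of arms. Projection onto a subspace within $\epsilon$ of all arms keeps at least half the squared length of each. So that subspace has dimension at least $\lfloor m_j/2\rfloor/2=\Omega(\epsilon^{-p})$.

The algorithm maintains a set of surviving entries in each block $j\le J=\lceil\log_2T\rceil$. Phase $l\geq1$ lasts $J2^l$ rounds and fixes a base arm made of surviving entries. For each block $j\le J$ and each of its surviving entries, the algorithm substitutes that entry into the base arm and pulls the result $n=\lfloor2^l/m_j\rfloor$ times. If $n\ge1$, it discards the entries whose average is more than $2\sqrt{2\log(2T^2)/n}$ below the best in their block. Spare rounds go to the base arm.

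At most $T$ averages are formed. With probability at least $1-1/T$, each is within $\sqrt{2\log(2T^2)/n}$ of its mean, and the best entries survive. The failure event and the blocks beyond $J$ together cost $O(S)$.

The gap of an arm is a sum over blocks. Block $j$ always contributes $O(S2^{-j})$. In phases with $2^{l-1}\ge m_j$, it also contributes $O(\sqrt{m_j2^{-l}\log T})$. Its total regret is therefore

$$\tilde O\Big(\min\big\{ST2^{-j},\sqrt{m_jT}\big\}+S2^{-j}\min\{T,m_j\}\Big).$$

Bound the first minimum by the geometric mean with weights $\frac p{2+p}$ and $\frac2{2+p}$. The second term is $O(ST^{\max\{0,1-1/p\}})$. Summing over $j\le J$ finishes the proof. ∎

## 7 CONCLUSION

An unknown norm is nearly free when the widths decay very fast. When they decay polynomially, it changes the leading term for every kernel if the arm sets change, and for every Hölder kernel if the arm set is fixed.

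Several questions remain. Our upper bound needs arm sets chosen in advance, independent noise and a known noise level, and we have not optimized its logarithmic factors. For general fixed arm sets, Theorem 5 determines the exponent in the leading term, but not the full frontier or the noise-free rate. We also do not know at what entropy between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$ the price can first drop.

# Supplementary Material

## A Proof of Corollary 3

**(i), upper bound.** Let $U(S)$ be the displayed three-term expression, which is a target. If $U(S)\le T\Delta$, its second and third terms give

$$(S/\Delta)^p\le u\Delta,\qquad(S/\Delta)^p\le T^{\frac p{1+p}}.$$

Hence

$$\min\{s,\Delta\}\,n(\Delta,S)\le(s+1/\Delta)\,D(\Delta/S)=O\big(sT^{\frac p{1+p}}+u\big).$$

So $U^\sharp=O(U)$, and Theorem 1 applies.

**(i), lower bounds.** Let $\bar U$ be as in Theorem 2. Then $\bar U(1)=O(u)$. For $1\le S\le T/u$ we have $S^p\le u$ and $S+\sqrt T\le2u$.

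Take $\Delta=c(S^p/u)^{1/(1+p)}\le c$. For a small enough constant $c$,

$$D(\Delta/S)/\Delta=\Omega(c^{-1-p}u)>\bar U(1).$$

Feasibility at $s=1$ now forces $\bar U(S)>T\Delta$ or $\bar U(1)\ge T\Delta$. In both cases $\bar U(S)\ge T\Delta$, which gives the first claim.

Next let $b=\limsup_{S\to\infty}\mathrm{Reg}_T(S)/S$ and $b'=1024(b+2)/\rho$. Then $\bar U(S)\le b'S$ for all large $S$. Fix a large $s$, and take $\Delta=b'S/T$ with $S$ so large that $\Delta\ge s$. Feasibility gives $b'\ge\min\{T,D(b'/T)\}$. Thus $b'=\Omega(T^{p/(1+p)})$.

**(ii), upper bound.** Let $b=T^{p/(p+\gamma)}$ and $U(S)=b(1+S^\gamma)$. If $U(S)\le T\Delta$, then $S^p\le(T\Delta/b)^{p/\gamma}=b\Delta^{p/\gamma}$. With $\xi=p(\gamma-1)/\gamma\in[0,1]$,

$$U^\sharp(s)=O\Big(b\sup_{\Delta>0}\min\{s,\Delta\}\Delta^{-\xi}\Big)=O(bs^{1-\xi})=O(U(s)).$$

Theorem 1 applies.

**(ii), lower bound.** If $\mathrm{Reg}_T(S)\le b(1+S^\gamma)$, then $\bar U(S)\le b'(1+S^\gamma)$ with $b'=1024(b+1)/\rho$. We may assume that $b'/T$ is below a small constant. Feasibility with $s=\Delta=1$ and $S=(T/(2b'))^{1/\gamma}$ gives $2b'\ge\min\{T,D(1/S)\}$. Hence $b'=\Omega(T^{p/(p+\gamma)})$. ∎

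## B Proof of Corollary 6

Write $\beta=\frac{1+p}{2+p}$. Corollary 3(i) with $u=T^\beta$ gives the guarantee with $a=b=\frac p{1+p}<\beta$ and $A=1$.

Conversely, suppose the guarantee holds with $a<\frac p{1+p}$ and a hidden factor $O(\log^cT)$. Fix $Q$ with $Q(\frac p{1+p}-a)>2c+2$, and put $S=J^Q$. For large $J$, Theorem 5 excludes fewer than $J$ budgets. Pick one of the remaining budgets $u$ and set

$$T=\big\lfloor(u/J^{c+1})^{1/\beta}\big\rfloor.$$

Then $\log T=\Theta(J)$, so $\mathrm{Reg}_T(1)=O(J^cT^\beta)\le u$ for large $J$. Theorem 5 gives

$$\mathrm{Reg}_T(S)=\Omega\big(S^{\frac p{1+p}}T^\beta J^{-c-2}\big).$$

Since $T$ is exponential in $J$ and $S$ is polynomial in $J$, the term $S^AT^b$ is negligible. The guarantee therefore gives $\mathrm{Reg}_T(S)=O(J^cS^aT^\beta)$. By the choice of $Q$, these two bounds contradict each other as $J\to\infty$. ∎
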